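\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{Last-iterate Convergence by Completing a Square\\
for Continuous-action Policy Optimization in Zero-sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Qin, Luo, Qian and Yu that entropy regularized mirror descent (MD) has linear \emph{last-iterate} convergence in zero-sum games with continuous actions. We observe that each update minimizes a functional whose value at the equilibrium is the current error, and that this functional is an integral of squares. The contraction follows at once. The proof uses no norm, no variational inequality, no Pinsker-type lemma and no bound on the policy densities. It covers every step size $\eta\le\alpha/L^2$, where $\alpha$ is the entropy weight and $L$ bounds the payoff. This range contains the original one whenever the density bound $b$ is taken to be at least $1$. An example shows that the range cannot be enlarged, and that the original statement needs an extra hypothesis when $b<1$. We prove that version as well.
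\end{abstract}

\section{Introduction}
No-regret learning in a zero-sum game controls the average of the past policies, whereas a reinforcement learning agent usually keeps only its latest policy. Entropy regularization closes this gap. \citet{qin22} build their algorithm PORL on an entropy regularized MD update for policy densities. Their main result (Theorem~1 there) states that the iterates $\pi_t$ approach the quantal response equilibrium (QRE) $\pi^\star$ \citep{qre95} at the rate
\begin{equation}
KL(\pi^\star,\pi_t)\le\Big(\frac{1}{1+\eta\alpha}\Big)^t KL(\pi^\star,\pi_0).\label{rate}
\end{equation}
\citet{mmd23} obtained the same rate concurrently in finite dimension.

These two proofs follow one route. An optimality inequality for the update is rewritten by the three-point identity and combined with an optimality inequality for the equilibrium. This leaves a cross term, which is removed by four further estimates: the Cauchy--Schwarz inequality, a Lipschitz bound, Young's inequality, and a lower bound on $KL$ by a squared norm. The last estimate is a lemma with its own proof.

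Our proof does not pass through a norm. We write down a functional $\Phi_t$ such that
\[
KL(\pi^\star,\pi_t)=\Phi_t(\pi^\star)=(1+\eta\alpha)KL(\pi^\star,\pi_{t+1})+\min\Phi_t .
\]
Taylor's formula then writes $\Phi_t$ as an integral of quadratic forms in two real variables, and the condition $\eta\le\alpha/L^2$ makes each form a sum of squares. Once the closed forms of $\pi^\star$ and $\pi_{t+1}$ are written down, every step is an equality except the last, which says that squares are nonnegative.

\section{Preliminaries}
Like the original theorem, we consider a two-player zero-sum game at a single state. Player $i\in\{1,2\}$ has a compact action space $A_i$ of positive Lebesgue measure, and $-i$ is the opponent. We only use that the measure of $A_i$ is positive and finite, so finite action spaces are covered too. Player 1 receives $Q(a_1,a_2)$ from player 2, where $Q$ is measurable and $|Q|\le L$. For rewards bounded by $R_{\max}$ and a discount factor $\gamma$, one takes $L=R_{\max}/(1-\gamma)$.

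A joint policy $\pi=(\pi_1,\pi_2)$ is a pair of probability densities. We regard it as one function on the disjoint union $A=A_1\sqcup A_2$. For $a_1\in A_1$ and $a_2\in A_2$, put $K(a_1,a_2)=Q(a_1,a_2)$ and $K(a_2,a_1)=-Q(a_1,a_2)$, and let
\[
(Kf)(a)=\int_{A_{-i}}K(a,a')f(a')\,\mathrm{d}a',\qquad a\in A_i .
\]
Thus $(K\pi)(a)$ is the expected payoff of action $a$ against the opponent's part of $\pi$. With $\langle f,g\rangle=\int_A fg$, the zero-sum property reads
\begin{equation}
\langle f,Kf\rangle=0\quad\text{for every integrable } f.\label{skew}
\end{equation}

\textbf{Other notations.} The entropy $\mathcal{H}(\pi)=-\int_A\pi\log\pi$ and the divergence $KL(\pi,\rho)=\int_A\pi\log(\pi/\rho)$ are sums over the two players. Since $x\log(x/y)\ge x-y$, both integrands have an integrable negative part, so such integrals can be added in $(-\infty,\infty]$. Relations between functions hold almost everywhere. We write $f\equiv g$ if $f-g$ is constant on each $A_i$. In that case $\langle\pi,f-g\rangle$ is the same for all joint policies $\pi$.

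\section{Related Work}
\subsection{Mirror descent in regularized games}
The closest result besides that of \citet{qin22} is Theorem~3.4 of \citet{mmd23}, which already has the condition $\eta\le\alpha/L^2$. It is set in finite dimension, but allows general mirror maps and monotone operators, which we do not treat. \citet[Appendix~E.2]{mpo24} use the same chain of estimates for preference games. For such games, \citet[Lemma~B.11]{nan26} also give a one-step contraction, and \citet[Section~3.2]{koriyama26} give a last-iterate guarantee for MD on measures. \citet{bayraktar26} analyze mirror-prox on measures by an exact three-point identity, followed by the inequalities of Pinsker and Young. Our contribution is the proof. We do not claim the rate or the step size condition as new.

\subsection{Origins of the ingredients}
Pairing the logarithms of the update and of the QRE with policies is a technique used by \citet{cen21} for extragradient methods. Our Eq.\eqref{gibbs} is an instance of the Gibbs variational identity, which is the exact, entropic form of the three-point property. Functionals made of two Bregman divergences and a bilinear term are familiar from primal-dual methods; see \citet{cp16} and \citet[Eq.(12)]{darbon21}. There they are shown to be nonnegative by strong convexity in a norm. The integral formula \eqref{taylor} for $KL$ is classical, and one standard proof of Pinsker's inequality starts from it. We instead place the payoff under the same integral and complete the square there.

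\section{Methods}
Fix $\alpha>0$. The regularized game is
\[
\min_{\pi_2}\max_{\pi_1}\iint\pi_1(a_1)\pi_2(a_2)Q(a_1,a_2)\,\mathrm{d}a_1\mathrm{d}a_2+\alpha\mathcal{H}(\pi_1)-\alpha\mathcal{H}(\pi_2).
\]
As in the original theorem, $\pi^\star$ denotes its saddle point. In joint notation, $\pi^\star$ and the simultaneous MD update with step size $\eta>0$ are given by
\begin{align}
\pi^\star&=\arg\max_\pi\ \langle\pi,K\pi^\star\rangle+\alpha\mathcal{H}(\pi),\label{qre}\\
\pi_{t+1}&=\arg\max_\pi\ \langle\pi,K\pi_t\rangle+\alpha\mathcal{H}(\pi)-\tfrac1\eta KL(\pi,\pi_t).\label{md}
\end{align}
Eq.\eqref{md} separates into the two players' updates, Eqs.(3) and (4) of \citet{qin22}. The maximizers have the usual Boltzmann forms, which we verify in Appendix~\ref{app_closed}:
\begin{equation}
\alpha\log\pi^\star\equiv K\pi^\star,\qquad
(1+\eta\alpha)\log\pi_{t+1}\equiv\log\pi_t+\eta K\pi_t.\label{closed}
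\end{equation}

\begin{thm}\label{main}
Let $|Q|\le L$ and $0<\eta\le\alpha/L^2$. If the players follow Eq.\eqref{md} from any joint policy $\pi_0$, then for all $t\ge0$,
\[
KL(\pi^\star,\pi_t)\le\Big(\frac{1}{1+\eta\alpha}\Big)^t KL(\pi^\star,\pi_0).
\]
\end{thm}

The functional behind the theorem is
\begin{equation}
\Phi_t(\pi)=\eta\alpha\,KL(\pi,\pi^\star)+\eta\,\langle\pi-\pi^\star,K(\pi-\pi_t)\rangle+KL(\pi,\pi_t).\label{phi}
\end{equation}
Up to an additive constant, it is $-\eta$ times the objective in Eq.\eqref{md}. Its three terms become the three terms of the quadratic form $\eta\alpha U^2+2\eta KUV+V^2$. Appendix~\ref{app_main} contains the whole proof.

\citet{qin22} state their step size condition in terms of an upper bound $b$ on the densities:
\begin{equation}
\eta\le\min\Big\{\frac1{b^2},\frac{\alpha^2}{b^2L^4}\Big\}.\label{old}
\end{equation}

\begin{cor}\label{orig}
Under Eq.\eqref{old}, the rate \eqref{rate} holds in each of the following cases.
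\begin{enumerate}
\item[(i)] $b\ge1$.
\item[(ii)] $b>0$ is any upper bound on $\pi^\star$ and all $\pi_t$, and $\Vert K(\pi_{t+1}-\pi_t)\Vert_2\le L\Vert\pi_{t+1}-\pi_t\Vert_2$ for all $t$.
\end{enumerate}
\end{cor}

An upper bound on the densities can always be chosen to be at least $1$, and it must be so if some $A_i$ has volume at most $1$. The $L_2$ inequality in (ii) is the one used in the original proof. It does not follow from $|Q|\le L$ on action spaces of large volume. The next section shows that the statement is false for $b<1$ if this hypothesis is dropped.

\section{Examples}
\textbf{Matching pennies.} A continuous version of this game shows that no larger step size gives the rate \eqref{rate}, whatever bound is imposed on the densities.

\begin{prop}\label{sharp}
Let $\alpha,L,b>0$ and $\eta>\alpha/L^2$. There are compact action spaces, a continuous payoff with $|Q|\le L$ and a joint policy $\pi_0$ such that $\pi^\star$ and all $\pi_t$ take values in $(0,b]$, and Eq.\eqref{rate} fails at $t=1$.
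\end{prop}

Thus, for given $(\alpha,L,b,\eta)$, the rate holds for all games and initial policies if and only if $\eta\le\alpha/L^2$. Theorem~\ref{main} therefore covers every choice of parameters for which the original statement is valid.

\textbf{Small density bounds.} For $\alpha=L=1$ and any $b<1$, Eq.\eqref{old} permits $\eta=1/b^2>1$, so Proposition~\ref{sharp} applies. For instance, let $b=1/2$ and $\eta=4$. In the game of Appendix~\ref{app_sharp}, one step near the equilibrium multiplies the error by almost $17/25$, while Eq.\eqref{rate} requires at most $1/5$.

\section{Conclusion}
The last-iterate convergence of the update behind PORL follows from one identity and one completed square. The argument needs no density bound and reaches the largest step size for which the rate holds. Like the original theorem, it concerns exact updates for a fixed payoff $Q$. Errors from sampling and function approximation are outside its scope.

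\appendix

\section{Finding the Maximizers}\label{app_closed}
Suppose $\pi_t>0$. Let $\rho$ be the joint policy proportional on each $A_i$ to $(\pi_te^{\eta K\pi_t})^{1/(1+\eta\alpha)}$. This function is at most $e^{\eta L}(1+\pi_t)$, so it can be normalized. The objective in Eq.\eqref{md} equals a constant minus $(\alpha+1/\eta)KL(\pi,\rho)$, hence $\pi_{t+1}=\rho>0$. Likewise, the objective in Eq.\eqref{qre} equals a constant minus $\alpha KL(\pi,\rho')$ with $\rho'\propto e^{K\pi^\star/\alpha}$, hence $\pi^\star=\rho'>0$. Taking logarithms gives Eq.\eqref{closed}.

Eq.\eqref{rate} is vacuous unless $KL(\pi^\star,\pi_0)<\infty$, which forces $\pi_0>0$. So we may assume below that every $\pi_t$ is positive.

\section{Proof Details}

\subsection{Proof of Theorem \ref{main}}\label{app_main}

\begin{lemma}\label{square}
If $\eta\le\alpha/L^2$, then $\Phi_t(\pi)\ge0$ for every joint policy $\pi$.
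\end{lemma}

\begin{proof}
For $x\ge0$ and $y>0$, Taylor's formula for $x\log x$ gives
\begin{equation}
x\log\frac xy-x+y=\int_0^1(1-\tau)\frac{(x-y)^2}{y+\tau(x-y)}\,\mathrm{d}\tau.\label{taylor}
\end{equation}
Put $u=\pi-\pi^\star$ and $v=\pi-\pi_t$. For $0\le\tau<1$, both $m=\pi^\star+\tau u$ and $n=\pi_t+\tau v$ are positive joint policies. Apply Eq.\eqref{taylor} to the two divergences in Eq.\eqref{phi}. Since $\int_Au=\int_Av=0$ and $\int_0^12(1-\tau)\,\mathrm{d}\tau=1$,
\begin{equation}
\Phi_t(\pi)=\int_0^1(1-\tau)\Big[\eta\alpha\int_A\frac{u^2}{m}+2\eta\langle u,Kv\rangle+\int_A\frac{v^2}{n}\Big]\mathrm{d}\tau.\label{bracket}
\end{equation}
Let $\mathbb{E}_i$ be the expectation over independent actions $a\in A_i$ with density $m$ and $a'\in A_{-i}$ with density $n$. Write $U=u(a)/m(a)$, $V=v(a')/n(a')$ and $K=K(a,a')$. Term by term, the bracket equals
\[
\sum_{i=1}^2\mathbb{E}_i\big[\eta\alpha U^2+2\eta KUV+V^2\big]
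=\sum_{i=1}^2\mathbb{E}_i\big[(V+\eta KU)^2+\eta(\alpha-\eta K^2)U^2\big]\ \ge\ 0 .
\]
The integrals may be exchanged and added because the outer terms are nonnegative and the middle term is absolutely integrable.
\end{proof}

\begin{proof}[\textbf{Proof} of Theorem \ref{main}]
The two relations in Eq.\eqref{closed} combine to
\[
(1+\eta\alpha)\log\pi_{t+1}\equiv\eta\alpha\log\pi^\star-\eta K(\pi^\star-\pi_t)+\log\pi_t .
\]
Subtract this from $(1+\eta\alpha)\log\pi$ and integrate against a joint policy $\pi$. We get
\[
(1+\eta\alpha)KL(\pi,\pi_{t+1})+C=\eta\alpha KL(\pi,\pi^\star)+\eta\langle\pi-\pi^\star,K(\pi^\star-\pi_t)\rangle+KL(\pi,\pi_t),
\]
where the real number $C$ collects the terms that do not depend on $\pi$. Adding $\eta\langle\pi-\pi^\star,K(\pi-\pi^\star)\rangle$, which is zero by Eq.\eqref{skew}, turns the right side into $\Phi_t(\pi)$:
\begin{equation}
(1+\eta\alpha)KL(\pi,\pi_{t+1})+C=\Phi_t(\pi).\label{gibbs}
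\end{equation}
Taking $\pi=\pi_{t+1}$ gives $C=\Phi_t(\pi_{t+1})\ge0$ by Lemma~\ref{square}. Taking $\pi=\pi^\star$ then gives
\[
(1+\eta\alpha)KL(\pi^\star,\pi_{t+1})\le\Phi_t(\pi^\star)=KL(\pi^\star,\pi_t),
\]
and the theorem follows by induction on $t$.
\end{proof}

\subsection{Proof of Corollary \ref{orig}}
\begin{proof}
The minimum of two positive numbers is at most their geometric mean, so Eq.\eqref{old} implies $\eta\le\alpha/(b^2L^2)$. In case (i), Theorem~\ref{main} applies.

In case (ii), note that the proof of Theorem~\ref{main} uses the step size only through $\Phi_t(\pi_{t+1})\ge0$. For $\pi=\pi_{t+1}$ we have $m,n\le b$ and $\Vert Kv\Vert_2\le L\Vert v\Vert_2$. So the bracket in Eq.\eqref{bracket} is at least
\[
\frac{\eta\alpha}{b}\Vert u\Vert_2^2-2\eta L\Vert u\Vert_2\Vert v\Vert_2+\frac1b\Vert v\Vert_2^2,
\]
which is nonnegative because $\eta^2L^2\le\eta\alpha/b^2$.
\end{proof}

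\subsection{Proof of Proposition \ref{sharp}}\label{app_sharp}
\begin{proof}
Let $A_1=A_2=\{a\in\mathbb{R}:1\le|a|\le1+1/b\}$ and $Q(a_1,a_2)=L\operatorname{sgn}(a_1)\operatorname{sgn}(a_2)$, which is continuous on $A_1\times A_2$. For $x\in\mathbb{R}$, the density
\[
p_x(a)=\frac{b\,e^{x\operatorname{sgn}(a)}}{2\cosh x}
\]
takes values in $(0,b)$. It satisfies $\int p_x\operatorname{sgn}=\tanh x$ and $KL(p_0,p_x)=\log\cosh x$. The equilibrium is $\pi^\star=(p_0,p_0)$. By Eq.\eqref{closed}, the update sends $(p_x,p_y)$ to $(p_{x'},p_{y'})$, where
\[
x'=\frac{x+\eta L\tanh y}{1+\eta\alpha},\qquad y'=\frac{y-\eta L\tanh x}{1+\eta\alpha}.
\]
Start from $\pi_0=(p_\varepsilon,p_0)$, and write $D_t=KL(\pi^\star,\pi_t)$. All iterates stay in this family. Since $\log\cosh x\sim x^2/2$ and $\tanh x\sim x$ near $0$,
\[
\lim_{\varepsilon\to0}\frac{D_1}{D_0}=\frac{1+\eta^2L^2}{(1+\eta\alpha)^2}.
\]
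The limit exceeds $1/(1+\eta\alpha)$ because $\eta L^2>\alpha$. Hence Eq.\eqref{rate} fails at $t=1$ for small $\varepsilon\ne0$.
\end{proof}

\end{document}
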